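\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Variance Reduction for Nonconvex-Concave Minimax Optimization over the Simplex Requires Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some variance-reduced methods store one gradient per sample, while others store only a few vectors. When the average of $n$ smooth nonconvex losses is minimized, a few vectors already give the optimal gradient complexity. We prove that this fails for the nonconvex-concave (NC-C) problem of minimizing the largest of $n$ smooth losses. In high dimension $d$, every randomized algorithm with at most $cnd$ bits of memory needs $\Omega(n\epsilon^{-2})$ component gradients to find an $\epsilon$-game-stationary point, where $c>0$ is universal and $e^{-cn}\le\epsilon\le c/\sqrt n$. The algorithm may choose its components and query points freely. A full-batch method with $\mathcal O(d\log d)$ bits matches this bound, so below the threshold variance reduction gains at most a constant factor. With $\mathcal O(nd\log d)$ bits and $\epsilon\le n^{-2}$, a single-loop method needs only $\mathcal O(\sqrt n\,\epsilon^{-2})$ gradients, and no amount of memory improves on this rate. The trade-off between gradients and memory thus consists of two levels, each determined up to constants, with a transition located up to a logarithmic factor.
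\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{air} resource allocation \cite{lu}, worst-case learning \cite{ssw} and agnostic federated learning \cite{mohri} all seek a decision that is good for each of many users or samples. They lead to the nonconvex-concave (NC-C) problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\max_{y\in\Delta_n} f(x,y):=\sum_{i=1}^n y_if_i(x),
\end{equation}
where $\Delta_n$ is the simplex and the losses $f_i$ are smooth and possibly nonconvex. This is a finite-sum minimax problem with components $ny_if_i(x)$. For large $n$ and $d$, two resources matter: the number of component gradients evaluated and the memory used.

Jiang, Zhu, Zheng and So \cite{jiang} proposed two variance-reduced versions of smoothed gradient descent-ascent \cite{sgda} for finite-sum NC-C problems. Their power control example and their robust regression experiment have objectives of the form \eqref{prob}. Their first method, PVR-SGDA, stores $\mathcal O(1)$ vectors and occasionally makes a full pass. The second, ZeroSARAH-SGDA, stores $\mathcal O(n)$ vectors and evaluates fewer gradients. They describe this as a fundamental trade-off between computation and memory, but they compare two particular methods and give no lower bound.

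Experience with minimization suggests that no such trade-off exists. SVRG \cite{svrg} attains the rate of SAGA \cite{saga} without a gradient table. In the nonconvex case, SPIDER and PAGE \cite{spider,page} need $\mathcal O(n+\sqrt n\epsilon^{-2})$ gradients without the table of ZeroSARAH \cite{zerosarah}, and this is optimal even with unlimited memory \cite{peng}. Recent work has determined the oracle complexity of deterministic NC-C problems \cite{pan,zxs} and, up to logarithms, of general finite-sum problems \cite{wu,zhou}. Those lower bounds count queries only. For \eqref{prob}, the prox-linear method uses $\mathcal O(n\epsilon^{-2})$ gradients and holds all $n$ of them at once \cite{dp}. Its variance-reduced versions in \cite{zx} treat a convex function of an average, and the methods of \cite{ball1,ball2} treat convex losses.

The closest lower bounds come from the question of Woodworth and Srebro \cite{ws} on memory in convex optimization. Marsden, Sharan, Sidford and Valiant \cite{marsden}, followed by \cite{bzj,cp}, showed that the query complexity of cutting-plane methods cannot be attained with small memory. Their instances are single nonsmooth functions, and their query bounds are powers of the dimension. We borrow from \cite{marsden} the idea of forcing an algorithm to reread a random matrix that it cannot store. We know of no earlier memory lower bound for variance reduction with smooth components and unrestricted access to them.

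This paper proves that the trade-off is real for \eqref{prob} and determines its shape. For $e^{-cn}\le\epsilon\le cn^{-2}$ and $d\ge n\epsilon^{-5}$, the optimal number of component queries with $M$ bits of memory is
\begin{equation}\label{main}
\mathsf Q(n,d,\epsilon,M)=
\begin{cases}
\Theta(n\,\epsilon^{-2}) & \text{if } Cd\log d\le M\le c\,nd,\\
\Theta(\sqrt n\,\epsilon^{-2}) & \text{if } M\ge Cnd\log d.
\end{cases}
\end{equation}
The result has three parts.
\begin{itemize}
\item The main theorem is the lower bound $\Omega(n\epsilon^{-2})$ for all randomized algorithms with at most $cnd$ bits (Theorem \ref{thm:lower}). It makes no span assumption, allows arbitrary encodings of past gradients, and loses no logarithmic factor.
\item A sketched prox-linear method matches this bound with $\mathcal O(1)$ vectors (Theorem \ref{thm:sketch}). Hence raising the memory from $Cd\log d$ to $cnd$ bits gains at most a constant factor.
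\item A single-loop method with a gradient table attains $\mathcal O(\sqrt n\epsilon^{-2})$ (Theorem \ref{thm:table}), which is optimal (Theorem \ref{thm:free}). The first lower bound is therefore caused by memory alone.
\end{itemize}

We write $[n]=\{1,\dots,n\}$, $\mathbf f=(f_1,\dots,f_n)$ and $F=\max_if_i$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a standard basis vector, and $\Pi_W$ is the orthogonal projection onto the span of $W$. We put $P=I-\mathbf 1\mathbf 1^\top/n$ and let $\mathcal N(y)$ be the normal cone of $\Delta_n$ at $y$. All constants $c,C,c_0,C_1,\dots$ are positive and universal, and $C$ may change between occurrences.

\section{Motivating Applications}
\subsection{Max-min power control}
Let $R_i(x)$ be the rate of link $i$ when the transmit powers are smoothly parametrized by $x$. Maximizing the smallest rate is problem \eqref{prob} with $f_i=-R_i$, and interference makes it nonconvex \cite{lu,jiang}. One query evaluates one link. A gradient table records the sensitivity of every link to every power.

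\subsection{Robust learning across clients}
Let $f_i$ be the loss of a model $x$ on the data of client $i$. Problem \eqref{prob} then trains against the worst mixture of clients \cite{mohri}. One query is one exchange between the server and a client. Our question becomes whether a server that cannot hold a model-sized vector for each client can still contact only a small fraction of the clients per step.

\section{Problem Description and Algorithm Design}
We normalize the problem constants to one.

\begin{assumption}\label{ass}
Each $f_i:\R^d\to\R$ and its gradient are $1$-Lipschitz, $|f_i(0)|\le1$, and $F(0)-\inf F\le1$.
\end{assumption}

The solution concept is that of \cite{jiang}, specialized to \eqref{prob}.

\begin{definition}
A pair $(x,y)\in\R^d\times\Delta_n$ is an $\epsilon$-game-stationary point ($\epsilon$-GS) if
\[
\Big\|\sum_iy_i\nabla f_i(x)\Big\|\le\epsilon\qquad\text{and}\qquad\dist(\mathbf f(x),\mathcal N(y))\le\epsilon .
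\]
\end{definition}

Memory is modeled as in \cite{ws,marsden}.

\begin{definition}
An algorithm with $M$ bits and $Q$ queries has a state in $\{0,1\}^M$, initially zero, and a read-only random seed. At step $j\le Q$ it chooses $(i,x)$ as a function of $j$, the seed and the state. It receives $(f_i(x),\nabla f_i(x))$ exactly and computes its new state from $j$, the seed, the old state and this answer. The output is a function of the seed and the last state. All these functions are arbitrary measurable maps.

We let $\mathsf Q(n,d,\epsilon,M)$ be the least $Q$ for which some such algorithm returns an $\epsilon$-GS with probability at least $2/3$ on every instance satisfying Assumption \ref{ass}.
\end{definition}

Two algorithms attain the levels in \eqref{main}. Algorithm \ref{alg:sketch} uses the fact that the dual of a prox-linear step depends on the gradients only through their Gram matrix, which can be sketched.

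\begin{algorithm}
\caption{Sketched Prox-Linear Method}\label{alg:sketch}
\begin{algorithmic}[1]
\State $x=0$, $k=\lceil C\epsilon^{-4}\log(2n/\epsilon)\rceil$
\Loop
\State Draw $S$ uniformly from $\{\pm k^{-1/2}\}^{k\times d}$
\State First pass: store $\tilde f_i=f_i(x)$ and $S\nabla f_i(x)$ for all $i$; let $\tilde H$ be the Gram matrix of the sketches
\State Choose $y\in\argmax_{y\in\Delta_n}\ip{y}{\tilde f}-\frac12y^\top\tilde Hy$
\State Second pass: accumulate $x^+=x-\sum_iy_i\nabla f_i(x)$
\State If $\|x^+-x\|\le\epsilon/4$, return $(x^+,y)$; otherwise set $x=x^+$
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:table} stores the linearizations $\ell_i(x)=f_i(z)+\ip{\nabla f_i(z)}{x-z}$ at an anchor $z$. Let $\omega(y)=\frac43\sqrt n\sum_iy_i^{3/2}$, with Bregman divergence $D_\omega$. For $\tau>0$ define
\begin{align}
F_\tau(x)&:=\max_{y\in\Delta_n}\ \ip{y}{\mathbf f(x)}-\tau\omega(y),\notag\\
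m_z(x)&:=\max_{y\in\Delta_n}\ \ip{y}{\ell(x)}-\tau\omega(y)+\tfrac\tau2D_\omega(y,\bar y_z),\label{model}
\end{align}
where $\bar y_z$ is the maximizer in $F_\tau(z)$. Let $y_z(x)$ be the maximizer in \eqref{model}. The convex function $m_z$ is known from the table. The remainder $h_z:=\ip{\bar y_z}{\mathbf f-\ell}$ is a smooth finite sum with fixed weights, and we track its gradient by the probabilistic recursion of \cite{page,jiang}. Linearizing the components and adding a remainder with frozen multipliers goes back to Robinson \cite{robinson}. Stored linearizations are used for convex losses in \cite{ball2}.

\begin{algorithm}
\caption{Variance-Reduced Method with a Gradient Table}\label{alg:table}
\begin{algorithmic}[1]
\State $x_0=z_0=0$, $\nu_0=0$; build the table at $z_0$
\For{$t=0,\dots,J-1$}
\State $x_{t+1}=\argmin_x\ m_{z_t}(x)+\frac1\tau\|x-z_t\|^4+\ip{\nu_t}{x}+2\|x-x_t\|^2$, \quad $y_{t+1}=y_{z_t}(x_{t+1})$
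\State With probability $p$: set $z_{t+1}=x_{t+1}$, $\nu_{t+1}=0$, and rebuild the table
\State Otherwise: set $z_{t+1}=z_t$, draw $i_1,\dots,i_b$ independently from $\bar y_{z_t}$, and set
\Statex \qquad\qquad $\nu_{t+1}=\nu_t+\frac1b\sum_{l=1}^b\big(\nabla f_{i_l}(x_{t+1})-\nabla f_{i_l}(x_t)\big)$
\EndFor
\State Return $(x_{t+1},y_{t+1})$ for a uniformly random $t<J$, drawn in advance
\end{algorithmic}
\end{algorithm}

\begin{remark}
We count queries and stored bits, and not the arithmetic spent on the convex subproblems. The theorems on both algorithms include the effect of rounding all stored numbers.
\end{remark}

\section{Lower Bound under Limited Memory}\label{sec:lower}
Throughout this section,
\begin{equation}\label{range}
e^{-cn}\le\epsilon\le c/\sqrt n,\qquad d\ge n\epsilon^{-2},
\end{equation}
where $c$ is small and is chosen after all other constants. We call a probability \emph{negligible} if it is at most $\epsilon^{-C}e^{-n/C}$ with $C$ independent of $c$. Since \eqref{range} forces $n\ge c^{-1}\ln(1/c)$, a negligible probability is below $0.1$ when $c$ is small.

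The hard instance has $T=\lfloor c_1\epsilon^{-2}\rfloor$ stages. Its losses share one nonconvex part and differ by linear terms, each holding one centered row of a random matrix $U$. Stage $t$ reveals a fresh random key $\zeta_t\in\R^n$. To pass it, the algorithm must produce a direction correlated with $U^\top\zeta_t$. This is easy if $U$ is stored. We show that it otherwise costs $\Omega(n)$ queries in every stage.

\subsection{The Hard Instance}
Let $m=\lfloor n/2\rfloor$ and
\[
\mathcal K=\{(\xi,-\xi,0)/\sqrt{2m}:\ \xi\in\{\pm1\}^m\}\subset\R^n,
\]
where the zero is present only for odd $n$. Draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $\mathcal K$. Put $d_0=d-n(T+1)$, so that $d_0\ge d/2$ for $c_1\le1/4$. Independently of the keys, draw $U\in\R^{n\times d_0}$ with independent $N(0,1/d_0)$ entries.

In any dimension, let $\sigma(u)=\sqrt{1+\|u\|^2}$ and $\rho(u)=\nabla\sigma(u)=u/\sigma(u)$. Fix a smooth nondecreasing function $\gamma$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Flat thresholds and the map $\rho$ are tools of Carmon et al.\ \cite{cdhs}. Split $X\in\R^d$ as $(u_1,\dots,u_T,v,w)$ with $u_t,v\in\R^n$ and $w\in\R^{d_0}$. Set $a_t=\ip{\zeta_t}{\rho(u_t)}$ for $t\le T$ and $a_{T+1}=0$. For $t<T$, set
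\[
\beta_t=\ip{\zeta_t}{U\rho(w)},\qquad\theta_t=\gamma(a_t)-\gamma(a_{t+1}),\qquad\pi_t=\frac{2\theta_t^2}{1+\|\theta\|^2}.
\]
The number $a_t$ records that stage $t$ has been reached, and $\pi$ selects the current stage. Define $g=\Psi_\kappa+\Lambda$, where
\begin{align*}
\Psi_\kappa&=\sum_{t=1}^T\Big[\sigma(u_t)-2\big(\gamma(2a_t)+\gamma(a_{t+1})\big)(1+a_t)-\kappa\gamma(a_t)\Big]-2a_1,\\
\Lambda&=\kappa_2\,\sigma\Big(v-\sum_{t<T}\pi_t\zeta_t\Big)+\kappa_1\sigma(w)-2\sum_{t<T}\gamma(4\beta_t)(1+a_{t+1}).
\end{align*}
The constants are $A=2^{11}$, $C_1=32A\|\gamma'\|_\infty$, $\kappa_1=10(C_1+1)$, $\kappa_2=50\kappa_1$ and $\kappa=8\kappa_2$. We call the $t$th term of the last sum \emph{gate} $t$, and say that it is \emph{active} if $\beta_t>1/16$. An inactive gate vanishes together with its derivatives. Finally, with a constant $L_0\ge1$ and $\lambda=100L_0\epsilon$, let
\begin{equation}\label{inst}
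f_i(\lambda X)=100\epsilon\lambda\big(g(X)-g(0)\big)+\frac\lambda5\ip{Pe_i}{v-Uw}.
\end{equation}
At a point $x$, the quantities $a_t,\beta_t,v,w$ always refer to $X=x/\lambda$.

Put $c_0=2^{-20}$, $k_0=\lfloor c_0n\rfloor$ and $N=4n/c_0$. A subspace $W\subseteq\R^n$ \emph{captures} $\zeta$ if $\|\Pi_W\zeta\|\ge1/64$. A list of keys is \emph{spread} if its pairwise inner products are at most $1/A$ in absolute value and no subspace of dimension at most $2k_0$ captures $N$ of them. The instance is \emph{regular} if $\zeta_1,\dots,\zeta_T$ are spread and the $n$ singular values of $U$ lie in $[\frac12,2]$.

The next two lemmas are proved in Appendices \ref{app:useful} and \ref{app:gs}.

\begin{lemma}\label{lem:regular}
The instance is regular except with negligible probability. For suitable $L_0$ and $c_1$, every regular instance satisfies Assumption \ref{ass} and has fewer than $A$ active gates at each point.
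\end{lemma}

\begin{lemma}\label{lem:gs}
Every $\epsilon$-GS of a regular instance has $a_T>1/8$.
\end{lemma}

The mechanism behind Lemma \ref{lem:gs} is as follows. In stage $t$, the first term of $\Lambda$ pulls $v$ to $\zeta_t$. The maximization over $y$ ties $Uw$ to $v$, so $w$ follows and opens gate $t$. The open gate then pushes $u_{t+1}$ forward, so the point is not stationary.

\subsection{Cost of One Stage}
Fix the seed and treat the primal output as query $Q+1$. Let $O_t$ be the oracle obtained by replacing $a_k$ for $k>t$ and $\beta_k$ for $k\ge t$ by zero in $g$. It depends only on $U$ and $\zeta_1,\dots,\zeta_t$. Since $\gamma$ is flat below $1/4$, it returns the true value and gradient at every point where
\begin{equation}\label{agree}
a_k\le\tfrac18\ \text{ for all }k>t,\qquad\beta_k\le\tfrac1{16}\ \text{ for all }k\ge t.
\end{equation}
Let $R=\lfloor c_2n\rfloor$. Suppose that the algorithm is put in state $s$ just before query $j$ and is answered by $O_t$ with $\zeta_t=\zeta$. We call $\zeta$ \emph{fast for} $(j,s)$ if one of the queries $j,\dots,j+R-1$ has $\beta_t>1/16$.

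\begin{proposition}\label{prop:stage}
There is $c_2\in(0,c_0]$ with the following property. Let $M\le cnd$ and $Q\le nT$. Fix $t<T$ and spread keys $\zeta_1,\dots,\zeta_{t-1}$. Outside a set of probability $e^{-n}$, every $U$ with $\|U\|\le2$ is such that, for all pairs $(j,s)$ simultaneously, at most a fraction $e^{-2c_0n}$ of $\mathcal K$ is fast for $(j,s)$.
\end{proposition}

The proof is in Appendix \ref{app:stage}. It first shows that a state and a small set of readings of $U$ can only produce vectors $U\rho(w)$ near one subspace of dimension $2k_0$. A fresh key is unlikely to be captured by that subspace. The difficulty is that old gates also disclose combinations of rows, so the oracle could serve as external memory, and a union bound over all sets of old gates is too large. However, an old gate responds only to a query that is already correlated with it. This leaves few sets of readings that can actually occur.

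\subsection{Lower Bound Theorem}
\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, under \eqref{range},
\[
M\le c\,nd\quad\Longrightarrow\quad\mathsf Q(n,d,\epsilon,M)\ge c\,n\epsilon^{-2}.
\]
\end{theorem}
\begin{proof}
Let $Q\le(T-1)R$ and fix the seed. Define an auxiliary run as follows. Put $j_1=1$. For $t<T$, let $j_{t+1}$ be the first $j>j_t$ whose query has $\beta_t>1/16$, or $\infty$ if there is none. Put $j_{T+1}=\infty$, and answer the queries $j_t\le j<j_{t+1}$ by $O_t$.

The time $j_t$, the queries up to and including $j_t$, and the state just before query $j_t$ are functions of $U,\zeta_1,\dots,\zeta_{t-1}$. They are therefore independent of $\zeta_t$. Together with Lemma \ref{lem:regular}, this shows that, except with negligible probability, the instance is regular and for all $t$:
\begin{enumerate}
\item no query $j\le j_t$ has $a_t>1/8$ or $\beta_t>1/16$;
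\item $j_{t+1}\ge j_t+R$.
\end{enumerate}
The first claim follows from the tail bound \eqref{tail} with $\dim W=1$ and a union bound over $j$ and $t$. The second follows from Proposition \ref{prop:stage} and a union bound over $t$.

By the first claim and the definition of $j_{t+1}$, condition \eqref{agree} holds for $j_t\le j<j_{t+1}$. So the auxiliary run is the true run. By the second claim, $j_T\ge1+(T-1)R\ge Q+1$. The first claim now gives $a_T\le1/8$ at the output, which is not an $\epsilon$-GS by Lemma \ref{lem:gs}.

Averaging over the seed yields a regular instance on which the algorithm fails with probability at least $0.9$. Finally, $(T-1)R\ge cn\epsilon^{-2}$.
\end{proof}

\begin{remark}
The theorem covers every implementation of PVR-SGDA, or of an SVRG-, SPIDER- or momentum-type method, whose state fits in $cnd$ bits. Step sizes, batch sizes and sampling distributions are irrelevant. It also rules out compressing a gradient table to a small constant number of bits per entry.
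\end{remark}

\begin{remark}
In \eqref{inst} the differences $f_i-f_1$ are linear. Once they are stored, one query simulates a full pass, and Algorithm \ref{alg:sketch} needs only $\mathcal O(n+\epsilon^{-2})$ queries. On these instances, limited memory turns the sum $n+\epsilon^{-2}$ into the product $n\epsilon^{-2}$.
\end{remark}

\section{Convergence Analysis}
\subsection{Descent Property of $\Phi_t$}
For Algorithm \ref{alg:table}, define
\begin{align*}
K_z(x)&:=m_z(x)+\tfrac1\tau\|x-z\|^4+h_z(x),\\
\Gamma_z(x)&:=\tfrac\tau{16}\|y_z(x)-\bar y_z\|_1^2+\tfrac1{2\tau}\|x-z\|^4 .
\end{align*}
The following lemma shows that rebuilding the table at $x$ lowers $K$ by at least $\Gamma_z(x)$. The results of this subsection are proved in Appendix \ref{app:descent}.

\begin{lemma}\label{lem:major}
Under Assumption \ref{ass}, $K_z(z)=F_\tau(z)$ and $K_z(x)\ge F_\tau(x)+\Gamma_z(x)$ for all $x,z$.
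\end{lemma}

Write $\delta_t=x_{t+1}-x_t$, $\chi_t=\nu_t-\nabla h_{z_t}(x_t)$ and $\Gamma_t=\Gamma_{z_t}(x_{t+1})$. The potential is
\[
\Phi_t:=K_{z_t}(x_t)+\frac1{2p}\|\chi_t\|^2 .
\]

\begin{proposition}\label{prop:descent}
Under Assumption \ref{ass} and with $b\ge1/p$,
\begin{align}
\E[\Phi_t-\Phi_{t+1}]&\ge\E\big[2\|\delta_t\|^2+\tfrac14\|\chi_t\|^2+p\Gamma_t\big],\label{descent}\\
\|\nabla_xf(x_{t+1},y_{t+1})\|&\le5\|\delta_t\|+\|\chi_t\|+12\tau^{-1/4}\Gamma_t^{3/4},\label{resx}\\
\dist(\mathbf f(x_{t+1}),\mathcal N(y_{t+1}))&\le2\sqrt n\,\tau+\sqrt{n\tau\Gamma_t}.\label{resy}
\end{align}
\end{proposition}

\subsection{Convergence Theorems}
\begin{theorem}\label{thm:table}
Suppose that Assumption \ref{ass} holds and $\epsilon\le1/\sqrt n$. Take
\[
\tau=\frac{\epsilon}{4\sqrt n},\quad p=\max\{n^{-1/2},(\sqrt n\epsilon)^{1/3}\},\quad b=\lceil1/p\rceil,\quad J=\lceil10^4\epsilon^{-2}\rceil .
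\]
Then Algorithm \ref{alg:table} returns an $\epsilon$-GS with probability at least $2/3$, using $\mathcal O(nd\log(2nd/\epsilon))$ bits and $\mathcal O(\sqrt n\epsilon^{-2}+n^{7/6}\epsilon^{-5/3})$ queries.
\end{theorem}
\begin{proof}
Since $0\le\tau\omega\le\epsilon/3$, Lemma \ref{lem:major} gives $\Phi_0-\Phi_J\le4/3$. By \eqref{descent}, the quantity $2\|\delta_t\|^2+\frac14\|\chi_t\|^2+p\Gamma_t$ at the output index has mean at most $2/J$. With probability at least $5/6$ it is at most $12/J$, and then
\[
\|\delta_t\|\le0.025\epsilon,\qquad\|\chi_t\|\le0.07\epsilon,\qquad\Gamma_t\le0.0012\,\epsilon^2(\sqrt n\epsilon)^{-1/3}.
\]
The right sides of \eqref{resx} and \eqref{resy} are at most $0.31\epsilon$ and $0.52\epsilon$. The expected number of queries is at most $n+J(pn+2b)=\mathcal O(pn\epsilon^{-2})$. Stopping at six times this number adds at most $1/6$ to the failure probability. Rounding is treated at the end of Appendix \ref{app:descent}.
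\end{proof}

\begin{theorem}\label{thm:sketch}
Suppose that Assumption \ref{ass} holds and $\epsilon\le1/\sqrt n$. Then Algorithm \ref{alg:sketch} returns an $\epsilon$-GS with probability at least $2/3$, using $\mathcal O(n\epsilon^{-2})$ queries and $\mathcal O\big((d+n\epsilon^{-4}\log(2n/\epsilon))\log(2nd/\epsilon)\big)$ bits.
\end{theorem}
\begin{proof}
Let $\eta=\epsilon^2/1000$. A random sign sketch with $k$ rows preserves the inner product of two vectors of norm at most one to within $\eta/2$, except with probability $4e^{-k\eta^2/C}$ \cite{ach}. Round the stored numbers to $\mathcal O(\log(2nd/\epsilon))$ bits. Then, with probability at least $2/3$, each of the first $100\epsilon^{-2}+1$ iterations satisfies
\[
|\tilde f_i-f_i(x)|\le\eta,\quad|\tilde H_{ij}-\ip{\nabla f_i(x)}{\nabla f_j(x)}|\le\eta,\quad\|x^+-(x-u)\|\le\eta,
\]
where $u=\sum_iy_i\nabla f_i(x)$. The vector $y$ is a function of the stored data and needs no rounding.

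By optimality, $q:=\tilde f-\tilde Hy$ lies in $\mathcal N(y)$. Hence $\max_iq_i=\ip yq\le F(x)-\|u\|^2+2\eta$. Smoothness gives $|f_i(x^+)-q_i|\le\frac12\|u\|^2+3\eta$, so
\[
F(x^+)\le F(x)-\tfrac12\|u\|^2+5\eta .
\]
If the method does not stop, then $\|u\|\ge\epsilon/5$ and $F$ falls by at least $\epsilon^2/100$. It therefore stops within $100\epsilon^{-2}+1$ iterations, with $\|u\|\le\epsilon/3$. At that point the primal residual is at most $\|u\|+\epsilon/4\le\epsilon$. The dual residual is at most $\|\mathbf f(x^+)-q\|\le\sqrt n(\epsilon^2/18+3\eta)\le\epsilon$.
\end{proof}

Peng, Tang and Jia \cite{peng} proved that $\Omega(\sqrt n\epsilon^{-2})$ queries are necessary for an average of individually smooth losses. Appendix \ref{app:free} proves the counterpart for \eqref{prob}. Like their proof, it distributes each hidden direction over all components.

\begin{theorem}\label{thm:free}
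Under \eqref{range}, $\mathsf Q(n,d,\epsilon,M)\ge c\sqrt n\,\epsilon^{-2}$ for every $M$.
\end{theorem}

\begin{corollary}
If $e^{-cn}\le\epsilon\le cn^{-2}$ and $d\ge n\epsilon^{-5}$, then \eqref{main} holds.
\end{corollary}
\begin{proof}
In this range $n^{7/6}\epsilon^{-5/3}\le\sqrt n\epsilon^{-2}$, $n\epsilon^{-4}\log(2n/\epsilon)=\mathcal O(d)$ and $\log(2nd/\epsilon)=\mathcal O(\log d)$. Apply Theorems \ref{thm:lower} and \ref{thm:table}--\ref{thm:free}.
\end{proof}

\section{Conclusion}
For the worst of $n$ smooth nonconvex losses, variance reduction can save a factor $\sqrt n$, just as for their average. Unlike for the average, any saving beyond a constant factor requires memory of the order of a full gradient table. This proves a form of the trade-off suggested in \cite{jiang}. We have not determined the complexity for $cnd<M<Cnd\log d$, in low dimension, or for $\epsilon<e^{-cn}$, and we have not tried to optimize the constants.

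\appendices
\section{Useful Estimates}\label{app:useful}
For $\zeta$ uniform on $\mathcal K$ and $q\in\R^n$, the inequality $\cosh t\le e^{t^2/2}$ gives $\E e^{\ip q\zeta}\le e^{\|q\|^2/(2m)}$. Take $q=\sqrt{m/2}\,\Pi_WG$ with $G$ standard Gaussian, and average over $G$. This gives $\E e^{m\|\Pi_W\zeta\|^2/4}\le2^{\dim W/2}$, and so
\begin{equation}\label{tail}
\Pr(\|\Pi_W\zeta\|\ge\alpha)\le2^{\dim W/2}e^{-m\alpha^2/4}.
\end{equation}
In particular, since $m\ge n/3$,
\begin{equation}\label{tail2}
\dim W\le2k_0\quad\Longrightarrow\quad\Pr(\|\Pi_W\zeta\|\ge1/128)\le e^{-3c_0n}.
\end{equation}

The map $\rho$ takes values in the unit ball and has derivative $(I-\rho\rho^\top)/\sigma$. Its second derivative is bounded independently of the dimension. Hence the maps $u\mapsto a\mapsto\theta\mapsto\rho(\theta)$ have universally bounded first and second derivatives in Euclidean norms. The same holds for coordinatewise squaring, as a map from the Euclidean unit ball to $\ell_1$. Since $\pi_t=2\rho(\theta)_t^2$, the map $u\mapsto\pi\in\ell_1$ and its first two derivatives are universally bounded. Cauchy--Schwarz also gives $\|\partial\pi/\partial\theta_t\|_1\le4$, and therefore
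\begin{equation}\label{dpi}
\|\partial\pi/\partial a_t\|_1\le8\gamma'(a_t).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
The singular values of $U$ are within $\sqrt{n/d_0}+\frac14$ of $1$, except with probability $2e^{-d_0/32}$ \cite{ds}. The condition on inner products follows from \eqref{tail} and a union bound.

The orthogonal projections of rank at most $2k_0$ contain a $1/128$-net in operator norm of size at most $257^{n^2}$. If such a subspace captures $N$ keys, then some projection in the net maps each of them to a vector of norm at least $1/128$. By \eqref{tail2} and $T\le e^{c_0n}$, this has probability at most $257^{n^2}(Te^{-3c_0n})^N\le e^{-2n^2}$.

Suppose that $k\ge1$ gates are active at a point. Summing their $\beta_t$ gives
\[
k/16<2\Big\|\sum_{t\text{ active}}\zeta_t\Big\|\le2\sqrt{k+k^2/A},
\]
so $k<A$. This uses only $\|U\|\le2$ and the inner products of the keys involved.

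It follows that the sum of the gates has universally bounded value, gradient and Hessian, and that its gradient in $w$ has norm at most $C_1$. The other two terms of $\Lambda$ are positive and have bounded gradients and Hessians, by the bounds on $\pi$. Each summand of $\Psi_\kappa$ involves two adjacent blocks, is bounded below, and has a bounded gradient and Hessian. Thus, for universal $L_0$ and $C$,
\[
\|\nabla^2g\|\le L_0,\qquad\|\nabla g\|\le C\sqrt T,\qquad g(0)-\inf g\le CT .
\]
So $f_i$ has a $1$-Lipschitz gradient, $f_i(0)=0$, and $\|\nabla f_i\|\le100C\epsilon\sqrt T+1/\sqrt5$. The linear terms in \eqref{inst} sum to zero, so $F\ge\frac1n\sum_if_i\ge-10^4L_0C\epsilon^2T$. A small $c_1$ gives Assumption \ref{ass}.
\end{proof}

\section{Stationary Points of the Hard Instance}\label{app:gs}
\begin{lemma}\label{lem:front}
Let $g=\Psi_\kappa+\Lambda$, where $\Lambda$ is any smooth function that depends on $u$ only through $a$ and satisfies $\partial\Lambda/\partial a_t\le\kappa\gamma'(a_t)$ for all $t$. If $\|\nabla_ug\|\le1/4$ and $a_T\le1/8$, then there is $t\in[T-1]$ with
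\[
\pi=e_t,\qquad a_{t+1}<1/4,\qquad\partial\Lambda/\partial a_{t+1}>-2 .
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(u_t)$ and $\sigma=\sigma(u_t)$. Then $\nabla_{u_t}g=\rho-\phi_t(I-\rho\rho^\top)\zeta_t/\sigma$, where $-\phi_t$ is the derivative in $a_t$ of all terms other than $\sigma(u_t)$. Dropping nonnegative terms,
\[
\phi_t\ge2\gamma(2a_t)+2\gamma(a_{t+1})+2\cdot1_{\{t=1\}}+\big(\kappa\gamma'(a_t)-\partial\Lambda/\partial a_t\big).
\]
We claim that $\phi_t\ge2$ implies $a_t\ge1/2$. Inner products of $\nabla_{u_t}g$ with $\zeta_t$ and with $\rho$ give
\[
\Big|a_t-\frac{\phi_t(1-a_t^2)}\sigma\Big|\le\frac14,\qquad\Big|1-\frac1{\sigma^2}-\frac{\phi_ta_t}{\sigma^3}\Big|\le\frac14 .
\]
Suppose that $\phi_t\ge2$ and $a_t<1/2$. The first inequality yields $a_t\ge-1/4$, and then $\phi_t/\sigma\le1$, so $\sigma\ge2$. The expression in the second inequality is then at least $\frac34-\frac18$, a contradiction.

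By the claim, $a_1\ge1/2$, and $a_t\ge1/2$ whenever $a_t\ge1/4$ or $a_{t+1}\ge1/2$. So there is $t\in[T-1]$ with $a_k\ge1/2$ for $k\le t$ and $a_k<1/4$ for $k>t$. Thus $\theta=\pi=e_t$. The claim also gives $\phi_{t+1}<2$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gs}]
Let $(x,y)$ be an $\epsilon$-GS with $a_T\le1/8$, and put $\mu=Py/(500\epsilon)$. The primal condition reads
\begin{equation}\label{force}
\|\nabla g(X)+(0,\mu,-U^\top\mu)\|\le1/100 .
\end{equation}
The dual condition implies $\ip{\mathbf f(x)}{y'-y}\le\epsilon\|y'-y\|$ for all $y'\in\Delta_n$. Take $y'=\mathbf1/n+500\epsilon\mu'$. By \eqref{inst},
\begin{equation}\label{vi}
\ip{v-Uw}{\mu'-\mu}\le\tfrac1{20}\|\mu'-\mu\| .
\end{equation}
The choices $\mu'=0$ and $\mu'=100\kappa_1\zeta$ with $\zeta\in\mathcal K$ are admissible, because $\zeta\perp\mathbf1$, $\|\zeta\|_\infty=1/\sqrt{2m}$ and $\epsilon\le c/\sqrt n$.

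By \eqref{dpi} and \eqref{force}, Lemma \ref{lem:front} applies. It gives $t$ with $\pi=e_t$ and $-2<\partial\Lambda/\partial a_{t+1}=-2\gamma(4\beta_t)$. Hence $\beta_t<1/8$. We derive the opposite inequality.

The $w$-block of \eqref{force} gives
\begin{equation}\label{wblock}
\|U^\top\mu-\kappa_1\rho(w)\|\le C_1+1=\kappa_1/10,
\end{equation}
so $\|\mu\|\le2.2\kappa_1$. The $v$-block gives $\|\rho(v-\zeta_t)\|\le(\|\mu\|+0.01)/\kappa_2\le0.045$, so $\|v-\zeta_t\|\le0.05$. By \eqref{wblock}, and \eqref{vi} with $\mu'=0$,
\[
\kappa_1\|w\|\Big(\frac{\|w\|}{\sigma(w)}-\frac1{10}\Big)\le\ip{U^\top\mu}w\le\Big(\|v\|+\frac1{20}\Big)\|\mu\|\le2.42\kappa_1 .
\]
This forces $\|w\|<3$, and hence $\|v-Uw\|\le7.05$. Now \eqref{vi} with $\mu'=100\kappa_1\zeta_t$ gives
\[
\ip{v-Uw}{\zeta_t}\le\frac1{20}+\frac{7.1\|\mu\|}{100\kappa_1}\le\frac14 .
\]
Therefore $\ip{\zeta_t}{Uw}\ge0.7$ and $\beta_t\ge0.7/\sqrt{10}>1/8$, a contradiction.
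\end{proof}

\section{Cost of One Stage}\label{app:stage}
\begin{proof}[Proof of Proposition \ref{prop:stage}]
Choose $c_2$ so small that $AR\le k_0$ and
\begin{equation}\label{entropy}
\sum_{l\le AR}\binom{n+N}{l}\le\Big(\frac{e(n+N)}{AR}\Big)^{AR}\le e^{c_0n}.
\end{equation}
This is possible because $N/n$ is a constant.

Let $\mathcal D$ be the indexed family $Pe_1,\dots,Pe_n,\zeta_1,\dots,\zeta_{t-1}$. We say that a query $(i,x)$ to $O_t$ \emph{uses} $Pe_i$ and the keys of the gates $k<t$ that are active at $x$. If $\|U\|\le2$, it uses at most $A$ elements, by the proof of Lemma \ref{lem:regular}. Once the used elements are specified, the answer depends on $U$ only through their images under $U^\top$.

\emph{Step 1: simulated queries.} Fix $(j,s)$ and $B\subseteq\mathcal D$ with $|B|\le AR$. A \emph{$B$-script} is a sequence of at most $\min\{R-1,Q+1-j\}$ pairs $(i,S)$, where $Pe_i\in B$ and $S\subseteq B$ is a set of keys. The empty sequence is allowed.

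Given a script and $\zeta\in\mathcal K$, run the algorithm from $(j,s)$. Answer each query according to the next pair $(i,S)$: use component $i$ of $O_t$ with $\zeta_t=\zeta$, and delete all gates whose keys are outside $S$. When the script ends, record the vector $\rho(w)$ of the next query. Let $V(B)$ be the family of recorded vectors, over all $B$-scripts and \emph{all} $\zeta\in\mathcal K$. It has three properties:
\begin{itemize}
\item it lies in the unit ball and is indexed by a fixed set of size at most $e^{Cn^2}$;
\item each of its members is a function of $\Pi_BU$;
\item $V(B')\subseteq V(B)$ whenever $B'\subseteq B$.
\end{itemize}

\emph{Step 2: their images lie near a small subspace.} We show that, except with probability $e^{-n}$, for all $(j,s,B)$ there is a subspace $W(B)\subseteq\R^n$ with
\begin{equation}\label{near}
\dim W(B)\le2k_0,\qquad\dist(Uq,W(B))\le1/32\quad\text{for all }q\in V(B).
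\end{equation}
Put $U'=(I-\Pi_B)U$. Greedily pick $q_1,q_2,\ldots\in V(B)$ so that $U'q_l$ is at distance more than $1/32$ from the span of $U'q_1,\dots,U'q_{l-1}$. If this stops before $k_0$ vectors are picked, the span of $B$ and the vectors $U'q_l$ satisfies \eqref{near}.

Otherwise $q_1,\dots,q_{k_0}$ are linearly independent. Let $o_1,\dots,o_{k_0}$ be their Gram--Schmidt orthonormalization. Each $q_l$ equals $\alpha_lo_l$ plus a combination of its predecessors, with $|\alpha_l|\le1$. Hence $\|U'o_l\|>1/32$, and
\begin{equation}\label{chi}
d_0\sum_{l=1}^{k_0}\|U'o_l\|^2>d_0k_0/1024 .
\end{equation}
Now fix $(j,s,B)$ and $k_0$ indices of members of $V(B)$. The corresponding $o_l$ are functions of $\Pi_BU$, which is independent of $U'$. Given $\Pi_BU$, the left side of \eqref{chi} is a chi-square variable $Z$ with at most $nk_0$ degrees of freedom, so $\E e^{Z/4}\le2^{nk_0/2}$. Thus \eqref{chi} has probability at most $2^{nk_0/2}e^{-d_0k_0/4096}$.

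Since $T\le e^n$, there are at most $2^Me^{Cn^3}$ choices of $j,s,B$ and the indices. We have $d_0k_0\ge c_0nd/4$ and $M\le cnd$, and \eqref{range} gives $n^3\le c^2nd$. For small $c$, the union bound is therefore below $e^{-n}$.

From now on, fix $U$ with $\|U\|\le2$ for which \eqref{near} always holds, and fix $(j,s)$. For a unit vector $\zeta$ and $q\in V(B)$ we have $\ip\zeta{Uq}\le2\|\Pi_{W(B)}\zeta\|+1/32$. So
\begin{equation}\label{capture}
q\in V(B),\quad\ip\zeta{Uq}>1/16\quad\Longrightarrow\quad W(B)\text{ captures }\zeta .
\end{equation}

\emph{Step 3: few sets can be used.} Let $\mathcal C(B)\subseteq\mathcal D$ consist of all $Pe_i$ and of the keys $\zeta_k$, $k<t$, with $\ip{\zeta_k}{Uq}>1/16$ for some $q\in V(B)$. The map $\mathcal C$ is monotone. By \eqref{capture} and because the keys are spread, $|\mathcal C(B)|\le n+N$.

Consider the run from $(j,s)$ against $O_t$, with any value of $\zeta_t$. For $0\le l<R$, let $B_l$ be the set of elements used by its first $l$ queries. These queries follow a $B_l$-script, so the next query has $\rho(w)\in V(B_l)$. Hence the elements that it uses lie in $\mathcal C(B_l)$. Call a set \emph{reachable} if it equals some $B_l$ in some such run.

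We encode a reachable set $B=B_l$ by an exploration in the style of Kleitman and Winston \cite{kw}. Start with $B'=\emptyset$. While $\mathcal C(B')$ has an unexamined element, examine the first one. If it is in $B$, write $1$ and add it to $B'$; otherwise write $0$.

At the end, $\mathcal C(B')\cap B\subseteq B'$. If $k<l$ and $B_k\subseteq B'$, then
\[
B_{k+1}\setminus B_k\subseteq\mathcal C(B_k)\cap B\subseteq\mathcal C(B')\cap B\subseteq B' .
\]
By induction $B'=B$, so the string determines $B$. All examined elements lie in $\mathcal C(B)$. After padding with zeros, the string has length $n+N$ and at most $AR$ ones. By \eqref{entropy}, there are at most $e^{c_0n}$ reachable sets.

\emph{Step 4: conclusion.} If $\zeta$ is fast for $(j,s)$, then by \eqref{capture} it is captured by $W(B)$ for some reachable $B$. Neither the collection of reachable sets nor the subspaces depend on $\zeta$. By \eqref{tail2}, the fraction of fast keys is at most $e^{c_0n}e^{-3c_0n}$.
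\end{proof}

\section{Descent of $\Phi$}\label{app:descent}
On $\Delta_n$ we have $\|\nabla\omega\|=2\sqrt n$. In its relative interior, the Hessian of $\omega$ is diagonal with entries $\sqrt{n/y_i}$. Since $\sum_i\sqrt{y_i}\le\sqrt n$, Cauchy--Schwarz shows that $\omega$ is $1$-strongly convex in $\|\cdot\|_1$. With $r=\|x-z\|$, smoothness gives
\begin{equation}\label{taylor}
|f_i(x)-\ell_i(x)|\le r^2/2,\qquad\|\nabla f_i(x)-\nabla\ell_i\|\le r .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:major}]
Write $\bar y=\bar y_z$. Its optimality gives $\ip y{\ell(z)}-\tau\omega(y)\le F_\tau(z)-\tau D_\omega(y,\bar y)$, with equality at $y=\bar y$. Hence $K_z(z)=m_z(z)=F_\tau(z)$.

The objective in \eqref{model} is $\frac\tau2$-strongly concave in $\|\cdot\|_1$. So, for every $y\in\Delta_n$,
\[
\ip y{\mathbf f(x)}-\tau\omega(y)\le m_z(x)-\tfrac\tau4\|y-y_z(x)\|_1^2-\tfrac\tau4\|y-\bar y\|_1^2+h_z(x)+\tfrac{r^2}2\|y-\bar y\|_1 .
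\]
The last term is at most $\frac\tau8\|y-\bar y\|_1^2+\frac{r^4}{2\tau}$. Moreover, $\|y-y_z(x)\|_1^2+\|y-\bar y\|_1^2\ge\frac12\|y_z(x)-\bar y\|_1^2$. The right side is therefore at most $K_z(x)-\Gamma_z(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:descent}]
Write $z=z_t$, $y=y_{t+1}$, $\bar y=\bar y_z$ and $r=\|x_{t+1}-z\|$. The subproblem defining $x_{t+1}$ is $4$-strongly convex, and $\nabla h_z$ is $1$-Lipschitz. Hence
\[
K_z(x_{t+1})\le K_z(x_t)-\ip{\chi_t}{\delta_t}-\tfrac72\|\delta_t\|^2\le K_z(x_t)+\tfrac14\|\chi_t\|^2-\tfrac52\|\delta_t\|^2 .
\]
If the table is rebuilt, then $\chi_{t+1}=0$, and Lemma \ref{lem:major} gives $\Phi_{t+1}\le K_z(x_{t+1})-\Gamma_t$. Otherwise $\nu_{t+1}-\nu_t$ is an unbiased estimate of $\nabla h_z(x_{t+1})-\nabla h_z(x_t)$ with variance at most $\|\delta_t\|^2/b$. Conditionally on the past,
\[
\E\Phi_{t+1}\le K_z(x_{t+1})-p\Gamma_t+\frac{1-p}{2p}\Big(\|\chi_t\|^2+\frac{\|\delta_t\|^2}b\Big).
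\]
With $pb\ge1$, these two inequalities prove \eqref{descent}.

By Danskin's theorem, the optimality condition for $x_{t+1}$ is
\begin{equation}\label{opt}
\sum_iy_i\nabla\ell_i+\frac{4r^2}\tau(x_{t+1}-z)+\nu_t+4\delta_t=0 .
\end{equation}
On the other hand,
\[
\nabla_xf(x_{t+1},y)=\sum_iy_i\nabla\ell_i+\nabla h_z(x_{t+1})+\sum_i(y_i-\bar y_i)\big(\nabla f_i(x_{t+1})-\nabla\ell_i\big).
\]
By \eqref{taylor} and \eqref{opt}, its norm is at most $5\|\delta_t\|+\|\chi_t\|+4r^3/\tau+r\|y-\bar y\|_1$. Inserting $r^4\le2\tau\Gamma_t$ and $\|y-\bar y\|_1^2\le16\Gamma_t/\tau$ gives \eqref{resx}.

Optimality in \eqref{model} means that $\ell(x_{t+1})-\frac\tau2(\nabla\omega(y)+\nabla\omega(\bar y))\in\mathcal N(y)$. This vector is within $2\sqrt n\tau+\sqrt n\,r^2/2$ of $\mathbf f(x_{t+1})$, which gives \eqref{resy}.
\end{proof}

\emph{Rounding in Theorem \ref{thm:table}.} The state holds the table, $z_t,x_t,x_{t+1},\nu_t$ and counters. Round each stored value or vector with error at most $\eta=(\epsilon/2n)^{C_2}$. Below, ``poly'' is a fixed polynomial in $n/\epsilon$ that does not depend on $C_2$.

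We have $\|\nu_t\|\le3J$. By \eqref{opt}, the distance to the anchor grows by at most $J+2$ per step. So all stored numbers are bounded by poly and need $\mathcal O(\log(2nd/\epsilon))$ bits each. For the same reason, $K_z$ is poly-Lipschitz on the visited region.

Define $\delta_t$, $\Gamma_t$ and the output by the exact solution of the subproblem, which is a function of the state. Rounding then has three effects. The rounded table adds at most $\eta(1+r)$ to the bounds \eqref{taylor}. Passing to the rounded iterate changes $K_z$, $F_\tau$ and $\nabla h_z$ by at most $\mathrm{poly}\cdot\eta$. Each update of $\nu_t$ acquires an error of at most $2b\eta$. Hence Lemma \ref{lem:major} and \eqref{descent}--\eqref{resy} hold up to additive errors $\mathrm{poly}\cdot\eta$. For large $C_2$, these fit into the slack in the proof of Theorem \ref{thm:table}.

\section{Lower Bound with Unlimited Memory}\label{app:free}
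\begin{proof}[Proof of Theorem \ref{thm:free}]
Keep the notation of Section \ref{sec:lower}, now with $T=\lfloor c_3\epsilon^{-2}/\sqrt n\rfloor$. Define
\[
\Lambda_i=-2n\sum_{t<T}\pi_t\,(\zeta_{t+1})_i\,\rho(u_{t+1})_i,\qquad g_i=\Psi_{16}+\Lambda_i .
\]
Their averages are $\Lambda=-2\sum_{t<T}\pi_ta_{t+1}$ and $g=\Psi_{16}+\Lambda$. For $\mu\in\R^n$ we can write $\sum_i\mu_i\Lambda_i=-2\sum_t\pi_t\ip{q_t}{\rho(u_{t+1})}$ with $\|q_t\|\le2\sqrt n\|\mu\|$. By the bounds on $\pi$, the gradient and Hessian of this function have norm at most $C\sqrt n\|\mu\|$. In particular $\|\nabla^2g_i\|\le L_1\sqrt n$ for a universal $L_1$. With $\lambda=100L_1\sqrt n\epsilon$, put
\[
f_i(\lambda X)=100\epsilon\lambda\big(g_i(X)-g_i(0)\big)+\frac\lambda5\ip{Pe_i}v .
\]
Then $\|\nabla f_i\|\le C\epsilon(\sqrt T+\sqrt n)+\frac15$ and $F\ge\frac1n\sum_if_i\ge-C\sqrt n\epsilon^2T$. So Assumption \ref{ass} holds for small $c_3$ and $c$.

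At an $\epsilon$-GS, the $v$-block gives $\|Py\|\le5\epsilon$. Since $\sum_iy_ig_i=g+\sum_i(Py)_i\Lambda_i$, we get $\|\nabla_ug\|\le0.01+5C\sqrt n\epsilon\le1/4$. Suppose that $a_T\le1/8$. By \eqref{dpi}, Lemma \ref{lem:front} gives $t$ with $\pi=e_t$, $\gamma'(a_{t+1})=0$ and $\partial\Lambda/\partial a_{t+1}>-2$. But this derivative equals $-2\pi_t=-2$. So every $\epsilon$-GS has $a_T>1/8$.

Let $O_t$ now replace $a_k$ by zero for all $k>t$ in $\Psi_{16}$ and in $\pi$. It is correct wherever $a_k\le1/8$ for all $k>t$. Its $i$th component depends only on $\zeta_1,\dots,\zeta_t$ and the single entry $(\zeta_{t+1})_i$. Fix the seed and let $Q<(T-1)R$. Put $j_1=1$, let $j_{t+1}$ be the first $j>j_t$ whose query has $a_{t+1}>1/8$, and answer the queries $j_t\le j<j_{t+1}$ by $O_t$.

Given $\zeta_1,\dots,\zeta_t$, the queries up to $j_t$ are fixed. Each further answer of $O_t$ has at most two possible values. So the queries with $j\le\min\{j_{t+1},j_t+R-1\}$ lie in a set of at most $Q+1+2^R$ points that does not depend on $\zeta_{t+1}$. By \eqref{tail}, the probability that any of them has $a_{t+1}>1/8$ is at most $(Q+1+2^R)\sqrt2e^{-m/256}$. This is negligible, also after summing over $t$.

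Outside these events the answers are the true ones, and $j_{t+1}\ge j_t+R$ for all $t<T$. Then $j_T>Q+1$, and the output has $a_T\le1/8$. Averaging over the seed and using $(T-1)R\ge c\sqrt n\epsilon^{-2}$ completes the proof.
\end{proof}

\end{document}
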